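\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\HH}{{\cal H}}
\newcommand{\E}{{\bf E}}
\newcommand{\alt}{{\sf alt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Dichotomy for the Communication Complexity of Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balcan, Blum, Fine and Mansour showed that any class of VC-dimension $d$ can be PAC-learned from distributed data by communicating $O(d\log\frac1\epsilon)$ examples. We determine the optimal dependence on $\epsilon$ for every class. It is governed by a combinatorial parameter that we call the alternation number. If this number is $a<\infty$, then $k$ players can learn in $a$ rounds with $k^2 2^{O(a)}$ examples and bits, independently of $\epsilon$. If it is infinite, then $\Theta(\log\frac1\epsilon)$ examples are necessary and sufficient. For two players who hold the positive and the negative examples and exchange $r\ge2$ messages, we likewise show that every VC class costs either $O(1)$ or $\Theta(\epsilon^{-1/\lfloor r/2\rfloor})$ examples, and we characterize the two cases. Finally, we prove that linear separators in $R^d$ require $\Omega(d\log\frac1\epsilon)$ examples. This matches boosting and improves the $\tilde\Omega(d+\log\frac1\epsilon)$ bound of Kane, Livni, Moran and Yehudayoff.
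\end{abstract}

\section{Introduction}

Imagine that several databases want to agree on a classifier for their combined data. Must they exchange more and more examples as the desired error $\epsilon$ goes to zero? The distributed boosting theorem of \citet[Theorem 10]{BBFM12} says that $O(d\log\frac1\epsilon)$ examples suffice for every class of VC-dimension $d$. Whether this growth is needed depends on the class:
\begin{enumerate}
\item For axis-parallel boxes it is not needed. Each database can send its extreme positive examples, and their number does not depend on $\epsilon$.
\item For half-planes, nearly logarithmic growth is unavoidable \citep{KLMY19}.
\item For other classes the answer is less apparent. Consider the XOR of a box with the zero set of a low-degree polynomial, and the XOR of two thresholds on different coordinates. We will see that the first class behaves like boxes and the second like half-planes.
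\end{enumerate}
In this paper we answer the question for all classes. There is a single obstruction. When it is absent, the dependence on $\epsilon$ can be removed altogether. When it is present, the dependence achieved by boosting is optimal.

\subsection{Our Contributions}

The obstruction is a family of sign matrices indexed by the leaves of a tree, in which an entry records the parity of the depth at which two leaves split. The {\em alternation number} $\alt(\HH)$ is the first depth for which the binary-tree matrix does not occur in $\HH$.

Our main result is a deterministic protocol for any class with $\alt(\HH)=a<\infty$. It finds a hypothesis consistent with the samples of $k$ players, however large these are, using $a$ rounds and $k^22^{O(a)}$ examples and bits. Conversely, every class with $\alt(\HH)=\infty$ requires $\Omega(\log\frac1\epsilon)$ examples. The lower bound holds for randomized, non-proper protocols, with no charge for additional bits. Thus each VC class has complexity either $O(1)$ or $\Theta(\log\frac1\epsilon)$.

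The same matrices determine the effect of limiting interaction. Suppose one player holds the positive examples and the other the negative ones. For each $r\ge2$ we identify exactly the VC classes that can be learned with $r$ messages of constant size, and show that all others cost $\Theta(\epsilon^{-1/\lfloor r/2\rfloor})$ examples.

For linear separators in $R^d$ we obtain a lower bound of $\Omega(d\log\frac1\epsilon)$ examples. So the boosting bound is optimal as a function of $d$ and $\epsilon$, and an improvement has to use a further parameter of the class, as ours does. Appendix~\ref{app:table} summarizes the results.

Our concern is the dependence on $\epsilon$. We make no claim of computational efficiency, and for a given $\epsilon$ boosting can be the cheaper protocol when $a$ or $k$ is large.

\subsection{Related Work}

Distributed boosting was analyzed by \citet{BBFM12} and, independently, by \citet{DPSV12}. The former paper also gives bounds independent of $\epsilon$ for particular families, including intersection-closed classes and classes with a finite mistake bound. \citet{CBC16} and \citet{FMM22} extend distributed boosting to noisy data, which we do not consider.

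The closest work is that of \citet{KLMY19}. For deterministic protocols, counting examples and bits together, they prove a lower bound of $\tilde\Omega(d+\log\frac1\epsilon)$ for half-spaces, and of $\tilde\Omega(\epsilon^{-1/r})$ for half-planes with $r$ rounds. They observe that thresholds need only constant communication, and they characterize efficient {\em proper} learning. Our matrices abstract the recursive, pointer-jumping structure of their half-plane instances. What is new is that this structure is the only source of hardness. \citet{BKMS19} show that half-spaces over a known domain of $n$ points cost $\tilde\Theta(d\log n)$ bits in the worst case. An example then takes $\log n$ bits, so their lower bound accounts for only about $d$ examples.

When one player holds all the data, our question becomes that of sample compression \citep{LW86}. There every VC class has constant cost, by a theorem of \citet{MY16}; see \citet{Cai26} for a near-quadratic bound in $d$. We use the idea of Moran and Yehudayoff of combining the minimax theorem with the dual VC-dimension. Lemma~\ref{lem:peel} adapts an argument of \citet{ABKKW06} for dominating sets in tournaments. Our lower bounds use Ramsey theory to make an algorithm comparison-based. This technique goes back at least to \citet{Yao81}, and was applied to private learning by \citet{ALMM19} and \citet{FHMST24}. In graph theory, our matrices are instances of the bi-complement reducible graphs of \citet{GV97}.

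\section{Model and Objectives}

We use the realizable model of \citet{BBFM12}. There is a known class $\HH\subseteq\{\pm1\}^X$ and an unknown target $f\in\HH$. Each of $k\ge2$ players can draw examples from its own distribution $D_i$, labeled by $f$. A protocol {\em learns $\HH$ to error $\epsilon$} if, for all $f$ and $D_1,\dots,D_k$, with probability at least $2/3$ its output has error at most $\epsilon$ under $\frac1k\sum_iD_i$. The output need not belong to $\HH$. In the {\em two-database problem} there are two players, named $+$ and $-$, and all examples of player $\tau$ have label $\tau$.

We write $d$ for the VC-dimension of $\HH$. The dual VC-dimension $d^*$ is the largest number of hypotheses on which the points of $X$ realize all sign vectors. In bounds, both are taken to be at least $1$. Logarithms are base $2$, and $[n]=\{1,\dots,n\}$.\footnote{To avoid questions of measurability, take $X$ countable in the probabilistic upper bounds. Theorem~\ref{thm:upper} holds for arbitrary $X$, and the lower bounds use only finitely supported distributions.}

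\subsection*{Communication Complexity}

Communication is by broadcast. In one {\em move}, a player posts either a bit or a labeled example that it has drawn. The transcript determines who moves next, when the protocol ends, and the output. Thus a center with no data also obtains the hypothesis. Players may use private coins; shared coins are treated in Appendix~\ref{app:shared}. A protocol may depend on $\HH$, $k$ and $\epsilon$, and must have some finite worst-case bound on its number of moves. Our upper bounds count both examples and bits. The lower bounds in the body of the paper count only examples.

In a {\em round}, each player makes a sequence of moves that depends only on its own data and on earlier rounds. For the two-database problem we use a finer measure. Given a sign $\sigma$, put
\[
\sigma_j=\sigma(-1)^{j-1}.
\]
A protocol has {\em $r$ messages, starting with $\sigma$}, if it consists of a run of moves by player $\sigma_1$, then a run by player $\sigma_2$, and so on up to $\sigma_r$. Runs may be empty.

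\section{Alternating patterns and the main theorem}

For strings $u,v\in[M]^r$, let $\ell(u,v)\in\{0,\dots,r\}$ be the length of their longest common prefix.

\begin{defn}
For $M\ge2$, $r\ge0$ and a sign $\sigma$, the {\em pattern} $P^\sigma_{M,r}$ is the matrix with entries $\sigma(-1)^{\ell(u,v)}$, for $u,v\in[M]^r$. Let $V\subseteq\{\pm1\}^X$ and $Y\subseteq X$. A {\em copy} of the pattern in $(V,Y)$ is a choice of rows $h_u\in V$ and columns $x_v\in Y$ with $h_u(x_v)=\sigma(-1)^{\ell(u,v)}$ for all $u,v$. The pair {\em contains} the pattern if it has a copy, and {\em omits} it otherwise. We write $\HH$ for the pair $(\HH,X)$. The {\em alternation number} $\alt(\HH)$ is the least $r\ge1$ such that $\HH$ omits $P^+_{2,r}$, or $\infty$ if there is none.
\end{defn}

Thus $P^\sigma_{M,0}$ is the single entry $\sigma$. For $r\geq1$, the matrix $P^\sigma_{M,r}$ has $M$ diagonal blocks equal to $P^{-\sigma}_{M,r-1}$, and all its other entries are $\sigma$. It also has $P^{\sigma}_{M,r-1}$ as a submatrix, on the rows ending in $1$ and the columns ending in $2$.

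\begin{theorem}\label{thm:main}
Let $\HH$ have finite VC-dimension, and let $k\ge2$.
\begin{enumerate}
\item[(a)] If $\alt(\HH)=a<\infty$, then for all $\epsilon,\delta>0$, $\HH$ can be learned to error $\epsilon$ with probability $1-\delta$ using $a$ rounds and a total of $k^22^{O(a)}$ examples and bits.
\item[(b)] If $\alt(\HH)=\infty$, then learning $\HH$ to error $\epsilon$ requires at least $\frac18\log\frac1{3\epsilon}$ examples.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:upper}. Part (b), which boosting matches up to a factor $O(d)$, is proved in Section~\ref{sec:lower}. We first note that the choice of binary trees in the definition does not affect finiteness.

\begin{lemma}\label{lem:all}
If $\alt(\HH)=\infty$, then $\HH$ contains every pattern $P^\sigma_{M,r}$.
\end{lemma}
\begin{proof}
Encode $u\in[M]^r$ by a binary string of length $R$ as follows. Write the $\lceil\log M\rceil$ bits of $u_j$ in fixed positions $i$ that satisfy $(-1)^{i-1}=\sigma_j$ and come after the positions used for $u_{j-1}$. Fill all other positions with a constant, and choose $R$ with $(-1)^R=\sigma(-1)^r$. If $u$ and $v$ first differ in coordinate $j$, their codes first differ in a position used for that coordinate. So the corresponding entry of $P^+_{2,R}$ is $\sigma_j$. If $u=v$, the entry is $\sigma(-1)^r$. Hence $P^\sigma_{M,r}$ is a submatrix of $P^+_{2,R}$.
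\end{proof}

\noindent{\em Example (intersection-closed classes):} Each row of $P^+_{d+2,1}$ is negative on exactly one column, so intersections of rows shatter $d+1$ columns. An intersection-closed class of VC-dimension $d$ therefore omits this pattern, and has finite alternation number.

\medskip
\noindent{\em Example (finite mistake bound):} In $P^\sigma_{2,r}$, the column $(1,\dots,1)$ has value $-\sigma$ on the rows beginning with $(1,2)$ and value $\sigma$ on the rows beginning with $(2,1)$. Each of these sets of rows carries a copy of $P^\sigma_{2,r-2}$, so an adversary can force $\lfloor r/2\rfloor$ mistakes. A class with mistake bound $B$ thus omits both $P^+_{2,2B+2}$ and $P^-_{2,2B+2}$. Appendix~\ref{app:examples} gives examples that combine this family with the previous one.

\medskip
\noindent{\em Example (all functions on $n$ points):} The $2^r$ columns of $P^+_{2,r}$ are distinct, so this class has alternation number at most $1+\log n$. Learning it to small constant error takes $\Omega(n)$ bits \citep[Theorem 2]{BBFM12}, and hence $\Omega(n/\log n)$ moves. So the exponential dependence on $a$ in Theorem~\ref{thm:main}(a) is necessary.

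\section{Learning with no dependence on $\epsilon$}\label{sec:upper}

We now show that any omitted pattern yields a protocol. The depth of the pattern bounds the number of rounds, and the communication is polynomial in its size.

\begin{theorem}\label{thm:upper}
Suppose $\HH$ omits $P^\sigma_{M,r}$, where $r\ge1$, and let $S=M^r$. There is a deterministic protocol that, given any finite samples labeled by some $f\in\HH$, outputs a hypothesis consistent with all of them. For the two-database problem it uses $r$ messages, starting with $\sigma$, and
\[
O\big(d\,(d^*)^2\,r^4S^2\log^3S\big)=O(S^5\log^7S)
\]
examples and bits. For $k$ players it uses $r$ rounds and $k^2$ times this communication.
\end{theorem}

The second form of the bound holds because $r\le\log S$ and $d,d^*<S$: a class with $d\ge S$ or $d^*\ge S$ contains every $S\times S$ sign matrix. Throughout this section we replace $\HH$ by its closure in the compact space $\{\pm1\}^X$. This changes none of its finite submatrices, so it preserves $d$, $d^*$ and the omitted patterns.

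We will use the net theorem \citep{HW87,BEHW89} in the following form. Given a set system of VC-dimension at most $d$, a finitely supported distribution, and $\gamma\le\frac12$, there are $O(\frac d\gamma\log\frac1\gamma)$ points of the support that meet every set of probability at least $\gamma$.

The protocol maintains a version space $V$ and a region $Y$ that is not yet labeled. The key step is that a bounded number of hypotheses from $V$ can shrink $Y$ so that the omitted pattern loses a level.

\begin{lemma}\label{lem:peel}
There is a number $q=O(d^*S^2\log S)$ with the following property. Let $V\subseteq\HH$ be nonempty and closed, and suppose $(V,Y)$ omits $P^\tau_{M,j}$, where $1\le j\le r$. Then there are $g_1,\dots,g_q\in V$ such that $(V,Y')$ omits $P^{-\tau}_{M,j-1}$, where
\[
Y'=\{x\in Y: g_1(x)=\dots=g_q(x)=\tau\}.
\]
\end{lemma}
\begin{proof}
Say that $g$ {\em hits} a copy $C$ of $P^{-\tau}_{M,j-1}$ in $(V,Y)$ if $g(x)=-\tau$ for some column $x$ of $C$. We must hit all copies with $q$ members of $V$.

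First consider a finite nonempty family ${\cal C}$ of copies, and any distribution $\nu$ on it. Draw $C_1,\dots,C_M$ independently from $\nu$. For some $b\ne b'$, some row of $C_b$ hits $C_{b'}$. Otherwise these copies would be the diagonal blocks of a copy of $P^\tau_{M,j}$. There are at most $M^{j+1}$ choices of $b$, $b'$ and a row index, so one fixed choice gives a hit with probability at least $M^{-j-1}$. Since $C_b$ and $C_{b'}$ are independent, we can fix $C_b$ and obtain $g\in V$ with $\Pr_{C\sim\nu}[g\mbox{ hits }C]\ge M^{-j-1}$.

Only the values of $g$ on finitely many columns matter, so the minimax theorem applies. It gives a finitely supported distribution $\mu$ on $V$ that hits each $C\in{\cal C}$ with probability at least $M^{-j-1}$. As $C$ has $M^{j-1}$ columns, one of them, $x$, satisfies
\[
\Pr_{g\sim\mu}[g(x)=-\tau]\ge M^{-2j}\ge S^{-2}.
\]
The sets $\{g:g(x)=-\tau\}$, for $x\in X$, form a system of VC-dimension at most $d^*$. The net theorem therefore gives $q$ members of $V$, repetitions allowed, that hit every copy in ${\cal C}$.

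For each copy, the tuples in $V^q$ that hit it form a closed set. We have shown that any finitely many of these sets intersect. By compactness, they all do.
\end{proof}

The protocol will give the label $-\tau$ to $Y\setminus Y'$. So player $\tau$ wants the hypotheses $g_i$ to be correct on its points. It can influence them by posting examples, which shrinks $V$. One choice of examples may not protect all its points, so we run $N$ {\em threads} in parallel and protect each point in most of them.

\begin{lemma}\label{lem:threads}
There are numbers $m=O(dqr\log S)$ and $N=O(d^*r^2\log S)$ with the following property. Let $A\subseteq X$ be finite. Suppose that for each $i\in[N]$ and each $W\subseteq A$ with $|W|\le m$, we are given a list $G_i(W)$ of $q$ hypotheses in $\HH$, all equal to $\tau$ on $W$. Then there are $W_1,\dots,W_N\subseteq A$ of size at most $m$ such that, for every $x\in A$,
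\[
\big|\{i: g(x)=-\tau\mbox{ for some }g\in G_i(W_i)\}\big|\le\frac{2N}{5r}.
\]
\end{lemma}
\begin{proof}
We may assume $A\neq\emptyset$. Let $\eta=1/(5r)$ and fix $i$. For any distribution on $A$, the net theorem gives $W\subseteq A$ of size at most $m=O(\frac{dq}\eta\log\frac q\eta)$ such that every hypothesis equal to $\tau$ on $W$ equals $-\tau$ with probability less than $\eta/q$. The set of points on which some member of $G_i(W)$ equals $-\tau$ then has probability at most $\eta$. By the minimax theorem, there is a random set $W_i$ with $\E Z_i(x)\le\eta$ for every $x\in A$. Here $Z_i(x)$ indicates that some member of $G_i(W_i)$ equals $-\tau$ at $x$.

Draw $W_1,\dots,W_N$ independently. Once they are fixed, the vector $(Z_i(x))_{i\le N}$ is determined by the values of $Nq$ hypotheses at $x$. By Sauer's lemma for the dual class, it takes at most $(Nq+1)^{d^*}$ values as $x$ varies. Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Symmetrization, followed by the maximal inequality for finitely many subgaussian variables, gives
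\[
\E\max_{x\in A}\sum_iZ_i(x)\le\eta N+2\,\E\max_{x\in A}\sum_i\xi_iZ_i(x)
\le\eta N+2\sqrt{2Nd^*\ln(Nq+1)}.
\]
This is at most $2\eta N$ when $N\ge200\,r^2d^*\ln(Nq+1)$. Since $r,d^*,q\le S^{O(1)}$, some $N=O(d^*r^2\log S)$ satisfies this condition. Choose an outcome for which the maximum is at most its expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with two databases. Let $A^\tau$ be the set of points of player $\tau$. Fix in advance a rule that selects the hypotheses in Lemma~\ref{lem:peel} from $V$, $Y$, $\tau$ and $j$. Each thread $i\in[N]$ starts with $V_{i,0}=\HH$ and $Y_{i,0}=X$. We maintain the invariant that
\begin{equation}\label{eq:inv}
V_{i,t}\mbox{ is closed},\qquad f\in V_{i,t},\qquad (V_{i,t},Y_{i,t})\mbox{ omits }P^{\sigma_{t+1}}_{M,r-t}.
\end{equation}
For $t=1,\dots,r$, let $\tau=\sigma_t$ and proceed as follows.
\begin{description}
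\item[1. Look-ahead.] For each thread $i$ and each $W\subseteq A^\tau$ of size at most $m$, let $V_i(W)$ consist of the members of $V_{i,t-1}$ that equal $\tau$ on $W$. This set is closed and contains $f$, and $(V_i(W),Y_{i,t-1})$ omits $P^\tau_{M,r-t+1}$. Let $G_i(W)$ be the list that the fixed rule selects for this pair.
\item[2. Sending.] Player $\tau$ chooses $W_1,\dots,W_N\subseteq A^\tau$ by Lemma~\ref{lem:threads}. It posts these sets, with $O(Nm)$ bits as delimiters.
\item[3. Updating.] Everyone sets $V_{i,t}=V_i(W_i)$ and
\[
Y_{i,t}=\{x\in Y_{i,t-1}:g(x)=\tau\mbox{ for all }g\in G_i(W_i)\}.
\]
Thread $i$ gives the label $-\tau$ to $Y_{i,t-1}\setminus Y_{i,t}$.
\end{description}
At the end, thread $i$ gives the label $\sigma_r$ to $Y_{i,r}$. The output is the majority vote of the threads. It is determined by the transcript.

The invariant holds for $t=0$ by assumption, and Lemma~\ref{lem:peel} preserves it. For $t=r$ it says that no member of $V_{i,r}$ takes the value $-\sigma_r$ on $Y_{i,r}$. Since $f\in V_{i,r}$, thread $i$ is correct on all of $Y_{i,r}$.

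Now let $x\in A^\tau$. Thread $i$ can err on $x$ only if it removes $x$ at a step $t$ with $\sigma_t=\tau$. By Lemma~\ref{lem:threads}, each such step removes $x$ in at most $2N/(5r)$ threads. So at most $2N/5$ threads err on $x$, and the majority is correct. The communication is $O(rNm)$, which is the stated bound.

For $k$ players, let $A_b^+$ and $A_b^-$ be the positive and negative points of player $b$. Run the protocol on all $k^2$ pairs $(A_b^+,A_{b'}^-)$ in parallel, including those with $b=b'$, to obtain hypotheses $h_{bb'}$. Output $\max_b\min_{b'}h_{bb'}$. On a point of $A_b^+$, the minimum indexed by $b$ is positive. On a point of $A_{b'}^-$, every minimum has a negative term. So the output is consistent with all the samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Each player draws $n$ examples, and we run the protocol of Theorem~\ref{thm:upper} with $M=2$ and $r=a$. It makes at most $\Lambda=k^22^{O(a)}$ moves, whatever the value of $n$. Generalization follows from the usual compression argument. The transcript is described by a string of at most $\Lambda$ bits and sample positions, and there are at most $(kn+3)^\Lambda$ such strings. For a fixed string, the hypothesis it describes is independent of the examples it does not mention. So the probability that the output has error more than $\epsilon$ on some $D_i$ is at most
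\[
k(kn+3)^\Lambda(1-\epsilon)^{n-\Lambda}.
\]
This is at most $\delta$ for a suitable $n=O(\frac1\epsilon(\Lambda\log\frac{k\Lambda}\epsilon+\log\frac1\delta))$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

To obtain the right dependence on $d$ for linear separators, we work with several copies of a pattern at once. Say that $\HH$ has {\em $p$ independent copies} of $P^\sigma_{K,r}$ if there are points $x_{c,v}$, for $c\in[p]$ and $v\in[K]^r$, such that for every $z=(z_1,\dots,z_p)\in([K]^r)^p$ some $h_z\in\HH$ satisfies
\[
h_z(x_{c,v})=\sigma(-1)^{\ell(z_c,v)}\qquad\mbox{for all }c,v.
\]
For $p=1$ this is ordinary containment. We identify $x_{c,v}$ with $(c,v)$.

\subsection{Reduction to invariant protocols}

The {\em type} of a list of strings in $[K]^r$ records, for each pair of entries, the length of their common prefix and their lexicographic comparison. \citet[Theorem 2]{NVT09} proves that the finite convexly ordered ultrametric spaces with distances in a given set form a Ramsey class. For the distances $2^{-\ell}$, $0\le\ell<r$, these spaces are the subsets of the lexicographically ordered sets $[K]^r$. Applying the theorem once for each type gives the following.

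\begin{fact}\label{fact:ramsey}
For all $r,K,n$ and any finite number of colors, there is a $K'$ with the following property. For every coloring of the lists of length at most $n$ over $[K']^r$, there is a map $\phi:[K]^r\to[K']^r$, preserving $\ell$ and the order, such that the color of the image of a list depends only on its type.
\end{fact}

For a list of points $(c,v)$, the type records the indices $c$ and the above relations between points with equal indices. The type of a transcript also records its bits and who made each move. Consider two-database protocols in which each distribution is uniform on a list of distinct points of a prescribed length. We call such a protocol {\em invariant} if:
\begin{enumerate}
\item[(i)] the next mover, or the decision to stop, depends only on the type of the transcript;
\item[(ii)] the distribution of a move, viewed as a bit or a position in the mover's list, depends only on the joint type of that list and the transcript;
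\item[(iii)] the output at a point depends only on the joint type of the transcript and that point.
\end{enumerate}

\begin{lemma}\label{lem:invariant}
Suppose $\HH$ has $p$ independent copies of $P^\sigma_{K,r}$ for every $K$, and $\Pi$ learns $\HH$ to error $\epsilon$ in the two-database problem. Then for any $K$ and any prescribed list lengths there is an invariant protocol on $[p]\times[K]^r$ that, for every target $h_z$ and all correctly labeled lists, has error at most $\epsilon$ with probability greater than $1/2$. It obeys the same bounds on examples and messages as $\Pi$.
\end{lemma}
\begin{proof}
Let $\Lambda$ bound the number of moves of $\Pi$, let $n$ bound the list lengths, and put $\gamma=1/(10\Lambda(n+2))$. Coins and samples are private, so the conditional distribution of a player's next move is a function of its own list and the transcript. Define the behavior of $\Pi$ arbitrarily in situations that never arise.

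Take $p$ independent copies of $P^\sigma_{K',r}$, for a large $K'$. Consider a list of at most $n+\Lambda+1$ strings in $[K']^r$. By adding indices $c$, bits and movers, it can be read in finitely many ways as one of the situations in (i)--(iii). Color the list by the table of what $\Pi$ does in all these situations, with probabilities rounded down to multiples of $\gamma$. The number of colors does not depend on $K'$.

Apply Fact~\ref{fact:ramsey} with $pK$ in place of $K$, and represent $(c,v)$ by the point with index $c$ and string $\phi((c-1)K+v_1,v_2,\dots,v_r)$. Relations between points with the same index are preserved. Relations between the strings of points with different indices are determined by those indices. So (i) and (iii) now hold, and (ii) holds up to an error $\gamma$ in each probability.

For each type in (ii), use the distribution of one fixed situation of that type. The resulting protocol is invariant. It can be coupled with $\Pi$ so that the transcripts differ with probability at most $\Lambda(n+2)\gamma=1/10$. Finally, stop it if it is about to exceed the bound on moves or messages, and replace any example beyond the allowed number by the bit $0$. These changes preserve invariance and do not affect executions that agree with $\Pi$. The success probability is at least $2/3-1/10>1/2$.
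\end{proof}

\subsection{The hard inputs}\label{sec:hard}

Fix $M\ge2$ and let $K=2M$. We call the coordinates of a string {\em levels}, and say that player $\sigma_j$ {\em owns} level $j$. A point $(c,v)$ {\em leaves at level $j$} if $j$ is the first level at which $v$ differs from $z_c$. Such a point has label $\sigma_j$ under $h_z$.

Choose all coordinates $z_{c,j}$ independently. For $j<r$ they are uniform in $[M]$, and for $j=r$ they are uniform in $\{1,3,\dots,2M-1\}$. The target is $h_z$. Player $\tau$ receives the uniform distribution on all points $(c,v)$ such that:
\begin{itemize}
\item at levels $j$ that it does not own, $v_j=z_{c,j}$;
\item at levels $j$ that it owns, $v_j\in[M]$ if $j<r$, and $v_j\in\{2,4,\dots,2M\}$ if $j=r$.
\end{itemize}
These points are correctly labeled. Indeed, a point of player $\tau$ either leaves at a level owned by $\tau$, or has $v=z_c$. The latter is possible only for $\tau=-\sigma_r=\sigma(-1)^r$, which is the label of $(c,z_c)$.

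The {\em name} of a player's point consists of $c$ and its coordinates at the levels that player owns. Each player lists its points in a fixed order of their names. The {\em record} of an execution is its transcript with each example replaced by its name.

\begin{lemma}\label{lem:view}
Fix a record, a player $\tau$, and numbers $L_1,\dots,L_p$. Suppose that under $z$, for each $c$ with $L_c<r$, all examples with index $c$ posted by player $-\tau$ leave at levels at most $L_c$. Then the joint type of the transcript and the list of player $\tau$ is unchanged if the coordinates $z_{c,j}$ with $j>L_c$ are changed.
\end{lemma}
\begin{proof}
We need only consider pairs of points with the same index $c$, where $L_c<r$. Two points of the same player agree at all levels that it does not own, so their relation is determined by their names. The remaining pairs consist of a point $(c,u)$ of player $\tau$ and a posted point $(c,v)$ of player $-\tau$. The latter leaves at some level $j\le L_c$ owned by $-\tau$. Then $u_j=z_{c,j}\ne v_j$. So the relation is determined by the first $j$ coordinates of $u$ and $v$, which do not change.
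\end{proof}

\subsection{Protocols with any number of rounds}

\begin{theorem}\label{thm:lower}
Suppose $\HH$ has $p$ independent copies of $P^+_{K,r}$ for all $K$ and $r$. Then for every $k\ge2$, learning $\HH$ to error $\epsilon$ requires at least $\frac p8\log\frac1{3\epsilon}$ examples.
\end{theorem}
\begin{proof}
Suppose $T$ examples suffice. Two databases can simulate $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ of the players, respectively. Each group has weight at least $1/3$, so this solves the two-database problem to error $3\epsilon/2$. Take $\sigma=+$, $M=2$ and $r=8T+2$. Run the invariant protocol of Lemma~\ref{lem:invariant} on the hard inputs.

We expose $z$ gradually. Let $L_c$ be the number of exposed coordinates of $z_c$, initially $0$. Whenever a posted example $(c,v)$ agrees with all of them, expose further coordinates of $z_c$ until the example leaves or $L_c=r$. By Lemma~\ref{lem:view} and invariance, the next entry of the record has a distribution that depends only on the record so far and the exposed coordinates. By induction, the unexposed coordinates remain independent and uniform.

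At each newly exposed level owned by its sender, an example leaves with probability at least $1/2$. The sender owns one of any two consecutive levels. So each example exposes at most $4$ coordinates in expectation. At the end $\E\sum_cL_c\le4T$, and with probability at least $1/2$ we have $\sum_cL_c\le8T$.

Assume this event. Then each $L_c<r$, so every posted example with index $c$ leaves by level $L_c$. Consider the points with index $c$ that agree with $z_c$ on the first $L_c$ levels. They all have the same joint type with the transcript, so they all receive the same output label. But they include at least a $2^{-L_c}$ fraction of the points with index $c$ of {\em each} player. By convexity, the error is at least
\[
\frac1{2p}\sum_{c=1}^p2^{-L_c}\ge\frac12\,2^{-8T/p}.
\]
The protocol succeeds with probability greater than $1/2$. Hence $3\epsilon\ge2^{-8T/p}$, as claimed.
\end{proof}

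Taking $p=1$ and using Lemma~\ref{lem:all} proves Theorem~\ref{thm:main}(b).

\section{Linear Separators}

\begin{theorem}\label{thm:linear}
For $d\ge4$ and $k\ge2$, learning homogeneous linear separators in $R^d$ to error $\epsilon$ requires at least $\frac18\lfloor d/4\rfloor\log\frac1{3\epsilon}$ examples.
\end{theorem}
\begin{proof}
We use the standard representation of a tree by two linear orders. Let $\alpha(v)$ be the rank of $v\in[K]^r$ in lexicographic order. Let $\beta(v)$ be its rank when comparisons at even levels are reversed. For $u\ne v$, the product $(\alpha(v)-\alpha(u))(\beta(v)-\beta(u))$ is a nonzero integer of sign $(-1)^{\ell(u,v)}$. So for all $u$ and $v$, the number
\[
(\alpha(v)-\alpha(u))(\beta(v)-\beta(u))+\tfrac12(-1)^r
\]
has sign $(-1)^{\ell(u,v)}$. For fixed $u$, it is a linear function of $(\alpha(v)\beta(v),\alpha(v),\beta(v),1)\in R^4$. This gives a copy of $P^+_{K,r}$. Disjoint blocks of four coordinates give $\lfloor d/4\rfloor$ independent copies, and Theorem~\ref{thm:lower} applies.
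\end{proof}

\noindent{\em Example (XOR of two thresholds):} Take the points $(\alpha(v),\beta(v))$ in the plane, and the hypotheses
\[
{\rm sign}\big((x_1-\alpha(u)-\tfrac12)(x_2-\beta(u)-\tfrac12(-1)^r)\big).
\]
These also form a copy of $P^+_{K,r}$. So this class needs $\Theta(\log\frac1\epsilon)$ examples, although a single threshold needs only $O(1)$.

\section{A dichotomy for each number of messages}

With limited interaction, the relevant question is whether $\HH$ contains patterns of one fixed depth and unbounded branching.

\begin{theorem}\label{thm:rounds}
Let $\HH$ have finite VC-dimension, let $r\ge2$, and put $s=\lfloor r/2\rfloor$. Consider the two-database problem with $r$ messages, starting with $\sigma$.
\begin{enumerate}
\item[(a)] If $\HH$ omits $P^\sigma_{M,r}$ for some $M$, then $M^{O(r)}$ examples and bits suffice for every $\epsilon$.
\item[(b)] Otherwise $\Omega(\epsilon^{-1/s})$ examples are necessary as $\epsilon\to0$, and $O(sd\,\epsilon^{-1/s})$ examples and bits suffice.
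\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper} and the compression argument after it.

\smallskip
\noindent{\em Lower bound in (b).} Suppose at most $T\ge1$ examples are posted. Run the invariant protocol on the hard inputs with $p=1$ and $M=8T$. We drop the index $c$, and write $z_j$ for the coordinate of $z$ at level $j$. Let $F_t$ be the event that, for every $j\le t$, all examples in message $j$ leave by level $j$. This event is determined by $z_1,\dots,z_t$ and the record of the first $t$ messages.

On $F_{t-1}$, Lemma~\ref{lem:view} applies throughout message $t$, with $\tau=\sigma_t$ and $L_1=t-1$. So, by induction on $t$, the coordinates $z_t,\dots,z_r$ are independent and uniform given $F_{t-1}$, the coordinates $z_1,\dots,z_{t-1}$, and the record of the first $t$ messages. Level $t$ is part of the name of each example in message $t$, so that example agrees with $z_t$ with probability at most $1/M$. Summing over examples gives $\Pr[F_{r-1}]\ge1-T/M=7/8$.

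Condition on $F_{r-1}$, on $z_1,\dots,z_{r-1}$, and on the whole record. Then $z_r$ is still uniform among the odd numbers in $[2M]$. Put $y_i=(z_1,\dots,z_{r-1},i)$. The examples of player $\sigma_r$ do not involve $z_r$, and those posted by the other player leave before level $r$. So the joint type of the transcript and $y_i$ does not depend on $z_r$, and neither does the output label $\lambda_i$ at $y_i$. Moreover, $\lambda_{2w-1}=\lambda_{2w}$ unless $y_{2w}$ was posted, because the two points then have the same relation to every posted example.

Player $\sigma_r$ holds $M^{\lceil r/2\rceil}$ points, including all $M$ points $y_{2w}$. If at least $M/4$ of these $M$ points are mislabeled, the error is at least $M^{-s}/8$. Otherwise $\lambda_{2w-1}=\sigma_r$ for at least $3M/4-T=5M/8$ values of $w$. In that case, with probability at least $5/8$ the point $z$ is mislabeled. It is one of the $M^s$ points of the other player, so the error is then at least $M^{-s}/2$.

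Overall, the error is at least $M^{-s}/8$ with probability at least $\frac78\cdot\frac58>\frac12$. Hence $\epsilon\ge(8T)^{-s}/8$, that is, $T\ge\frac18(8\epsilon)^{-1/s}$.

\smallskip
\noindent{\em Upper bound in (b).} This is distributed boosting by majority vote \citep{Freund95,BBFM12}, with the one-inclusion learner as the weak learner. From $n$ independent examples, that learner has expected error at most $2d/n$ \citep{HLW94}. Put $\theta=\epsilon^{1/s}/8$ and $n=\lceil4d/\theta\rceil$. We build $h_1,\dots,h_{2s-1}$ in stages. Let $w_t(x)=\theta^{-e}$, where $e$ is the number of hypotheses among $h_1,\dots,h_{t-1}$ that err on $x$.

In stage $t$, each player uses rejection sampling to draw $n$ examples from its distribution reweighted by $w_t$, and posts them. One player also posts $n$ fair coins, the $i$th of which selects one of the two $i$th examples. The selected examples are an independent sample from the even mixture of the two reweighted distributions. Let $h_t$ be the output of the one-inclusion learner on this sample. Its expected error is at most $\theta$ under each reweighted distribution. So each stage at most doubles the expectation of $\int w_t\,dD_\tau$, for each $\tau$.

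A point on which the majority of the $2s-1$ hypotheses errs has final weight at least $\theta^{-s}$. The expected error of the majority is therefore at most $2^{2s-1}\theta^s\le\epsilon/4$, and Markov's inequality gives the required confidence. Finally, message $j$ can carry its sender's contributions to stages $j-1$ and $j$. So $2s\le r$ messages suffice, whichever player starts.
\end{proof}

\appendix

\section{Table of results}\label{app:table}

\begin{center}
\begin{tabular}{|l|l|l|}\hline
{\bf Class} & {\bf Interaction} & {\bf Examples}\\\hline
$\alt(\HH)=a<\infty$ & $a$ rounds & $k^22^{O(a)}$\\\hline
$\alt(\HH)=\infty$, fixed finite $d$ & unrestricted & $\Theta(\log\frac1\epsilon)^*$\\\hline
Linear separators in $R^d$, $d\ge4$ & unrestricted & $\Theta(d\log\frac1\epsilon)^*$\\\hline
Omits $P^\sigma_{M,r}$ & $r$ messages$^\dagger$ & $M^{O(r)}$\\\hline
Contains $P^\sigma_{M,r}$ for all $M$, fixed finite $d$ & $r$ messages$^\dagger$ & $\Theta(\epsilon^{-1/\lfloor r/2\rfloor})$\\\hline
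\end{tabular}
\end{center}

\noindent $*$: the upper bound is that of \citet{BBFM12}.

\noindent $\dagger$: two-database problem, starting with player $\sigma$, for fixed $r\ge2$.

\section{Additional examples}\label{app:examples}

The XOR of two thresholds shows that finite alternation number is not preserved by Boolean combinations in general. It is preserved when one of the two classes has a finite mistake bound. This covers, for instance, the XOR of a box with the zero set of a polynomial of bounded degree.

\begin{theorem}
Suppose $\alt(\HH)<\infty$ and ${\cal G}$ has mistake bound $B<\infty$. Then for any $\psi:\{\pm1\}^2\to\{\pm1\}$, the class $\{\psi(h,g):h\in\HH,\ g\in{\cal G}\}$ has finite alternation number.
\end{theorem}
\begin{proof}
Suppose not, and fix a large $R$. By Lemma~\ref{lem:all} and Fact~\ref{fact:ramsey}, for every $K$ there is a copy of $P^+_{K,R}$, with rows $\psi(h_u,g_u)$ and columns $x_v$, in which $g_u(x_v)$ depends only on the type of $(u,v)$.

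Suppose that for some prefix length this value depended on the order of $u$ and $v$. Take $K$ strings that pairwise split at that length, and use them alternately as rows and columns. This exhibits thresholds on about $K/2$ points in ${\cal G}$, contradicting the mistake bound for large $K$. So for $u\ne v$ we may write $g_u(x_v)=\chi(\ell(u,v))$.

Given $0\le\ell_0<\dots<\ell_t<R$, form a submatrix as follows. Let the levels $\ell_0+1,\dots,\ell_{t-1}+1$ range over $\{1,2\}$. Set level $\ell_t+1$ to $1$ for rows and to $2$ for columns, and set all other levels to $1$. If $\chi$ alternates along $\ell_0,\dots,\ell_t$, this is a copy of $P^+_{2,t}$ or $P^-_{2,t}$ in ${\cal G}$, so $t<2B+2$. Therefore $\chi$ is constant on at least $R/(2B+2)$ consecutive values.

Form the same submatrix for these consecutive values. On it, $g_u(x_v)$ is constant, and $\psi(h_u,g_u)(x_v)$ is a pattern of depth at least $R/(2B+2)-1$. So $h_u(x_v)$ is that pattern or its negation. As $R$ was arbitrary, $\alt(\HH)=\infty$, a contradiction.
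\end{proof}

\section{Shared randomness}\label{app:shared}

Lemma~\ref{lem:invariant} uses the assumption that coins are private. With shared coins, and with bits counted, the classes of constant cost are still exactly those of finite alternation number. Our lower bound in this case loses a $\log\log\frac1\epsilon$ factor. The proof is by round elimination, as in \citet{KLMY19}.

We use the following lemma of \citet[Result 2]{SV08}. For a two-party function $F$, let $F^{(M)}$ be the problem in which the first player holds $x_1,\dots,x_M$, the second holds $i$, $y$ and $x_1,\dots,x_{i-1}$, and they must compute $F(x_i,y)$. Suppose $F^{(M)}$ has a shared-coin protocol with $t$ messages of $b$ bits each, started by the first player, with error less than $\delta$. Then $F$ has such a protocol with $t-1$ messages, started by the second player, with error less than $\delta+\frac12\sqrt{2b\ln2/M}$.

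\begin{theorem}
If $\alt(\HH)=\infty$, then any shared-coin protocol that learns $\HH$ to error $\epsilon$ in the two-database problem makes $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ moves in the worst case.
\end{theorem}
\begin{proof}
Suppose $T\ge2$ moves suffice. Put $t=2T+6$, $r=t+1$ and $M=CT^4$ for a large integer constant $C$. Fix a copy of $P^\sigma_{M,r}$ in $\HH$.

Consider the following pointer-jumping game. For each $j\le r$ and each prefix of length $j-1$, player $-\sigma_j$ holds a pointer in $[M]$ that specifies the next coordinate. Player $\sigma_r$ also holds a bit for each string in $[M]^r$. The pointers lead to a string $z$, and the goal is to compute its bit.

Let each player take the uniform distribution on the strings that obey all of its own pointers, except that player $\sigma_r$ first discards the strings with bit $0$. That player announces if none remain, in which case the answer is $0$. If the bit of $z$ is $0$, then both sets are correctly labeled by $h_z$, as in Section~\ref{sec:hard}. If the bit is $1$, both sets contain $z$, so no hypothesis is consistent with them.

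Suppose $\epsilon<M^{-r}/2$, so that error at most $\epsilon$ implies consistency. The players run the learning protocol for at most $T$ moves, and then each announces whether the output is consistent with its set. This solves the game with error at most $1/3$. After inserting dummy messages, it uses $t$ alternating messages of $b=O(r\log M)$ bits, starting with $\sigma$.

A protocol for the game of depth $r$ solves $F^{(M)}$, where $F$ is the game of depth $r-1$ below the root. Eliminating all $t$ messages gives a protocol with no communication for the game of depth $1$. Its error is less than $0.34+\frac t2\sqrt{2b\ln2/M}$, which is below $1/2$ for large $C$. This is impossible, since one player holds $M$ bits and the other holds the index of the required bit. Hence $\epsilon\ge M^{-r}/2=2^{-O(T\log T)}$.
\end{proof}

\end{document}
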